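\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bC}{\mathbb C}
\newcommand{\sF}{\mathsf F}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Resolvability of fully quantum channels}
\author{Claude}
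\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-input resolvability of a quantum channel is the smallest rate $R$ such that inputs of rank $2^{nR}$ approximate every output of $n$ channel uses in trace distance. We determine this rate for every finite-dimensional memoryless channel. It is the positive part of a regularized coherent information, evaluated on the noncommutative Choquet boundary of the channel, with a penalty for each subsystem that the channel discards. The error tends to zero exponentially above this rate and to one exponentially below it. The formula settles the conjecture of Atif, Pradhan and Winter that resolvability is at least the quantum capacity: the two are equal whenever no subsystem is discarded, the conjecture fails in general, and we characterize exactly when it holds. The direct part uses the recent strong converse for the quantum capacity. For the converse, we construct entangled inputs whose marginals are certified by the channel output, at a vanishing cost in rate.
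\end{abstract}

\begin{IEEEkeywords}
Channel resolvability, quantum channel, worst-input formulation, quantum capacity, strong converse, noncommutative Choquet boundary
\end{IEEEkeywords}

\section{Introduction}

How many codewords are needed to imitate an arbitrary output of a noisy channel? Building on Wyner's covering argument \cite{Wyner}, Han and Verd\'u \cite{HV} showed that for a classical channel the optimal rate is the Shannon capacity. Their theorem equates a covering problem with a packing problem, and it became a basic tool for identification \cite{AD,HV} and secrecy \cite{Hay06}. If only the output of one i.i.d.\ input has to be imitated, the rate is instead a minimum of the mutual information over all inputs with that output \cite{WH}. These two problems are called the \emph{worst-input} and the \emph{fixed-input} settings.

For classical-quantum (CQ) channels, covering arguments were developed in \cite{Loeber,AW}. Hayashi, Cheng and Gao \cite{HCG} determined the rates of both settings with strong converses; see also \cite{TW} for another proof of the direct part. The paper \cite{HCG} explains that fully quantum channels behave differently, because a superposition can replace random selection of codewords, and it leaves their resolvability as an open problem.

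The fully quantum problem was formulated by Atif, Pradhan and Winter \cite{APW}. Here the codewords are arbitrary pure states, so the resource is the rank of the input. The paper \cite{APW} showed that the fixed-input rate is the positive part of a minimum of the coherent information. For the worst-input rate $R(\cN)$, it proved that the strong converse quantum capacity is an upper bound \cite[Corollary 32]{APW}. Cheng and Tomamichel \cite{CT} and Beigi and Tomamichel \cite{BT} have since proved the strong converse for the quantum capacity $Q(\cN)$, which turns this bound into $R(\cN)\le Q(\cN)$. The reverse inequality, which would be the quantum form of the Han--Verd\'u theorem, is \cite[Conjecture 33]{APW}.

In this paper, we determine $R(\cN)$ for all finite-dimensional channels, with an exponential strong converse. Every channel decomposes canonically into irreducible blocks, which we call its \emph{letters}. Each letter comes with a subsystem that the channel discards, possibly a trivial one. Only the letters that cannot be simulated by the others matter. The rate is the regularized coherent information of these letters minus the log-dimension of their discarded subsystems, or zero if this difference is negative. In particular, $R(\cN)=Q(\cN)$ whenever no subsystem is discarded. Discarded subsystems do affect the answer, and already the partial trace violates the conjecture.

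The main work is in the converse. When $\cN$ is injective as a linear map, the output determines the input, and the weak converse $R(\cN)\ge Q(\cN)$ can be read off from the fixed-input formula of \cite{APW}. For any other channel, including every channel whose input is larger than its output, a code may use inputs that are unrelated to the target input. The papers \cite{HV,HCG} meet the same difficulty and overcome it by comparing the number of codebooks with the size of an identification code. With quantum codewords, this count loses the logarithm of the input dimension. Example \ref{ex:clifford} gives a channel with $R(\cN)=1$ for which neither this count nor any i.i.d.\ input yields a positive lower bound.

Our approach is to design a target whose output certifies its input. We entangle $m$ channel inputs with one pointer register of $O(\log m)$ qubits. With high probability the pointer is idle, and with small amplitude it records a single error applied to one of the inputs. The pointer is sent through polylogarithmically many further channel uses. We show that the coherences between its idle value and its other values nearly determine all $m$ marginals of \emph{every} input with the same output, apart from the discarded subsystems.

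The rigidity behind this test is Arveson's theory of boundary representations \cite{Arv69,Arv10}, whose unique extension property is also used in self-testing of nonlocal correlations \cite{CTT}. The new point here is that one register of negligible rate tests all inputs at once. The direct part combines the decomposition into letters with the decoupling approach of \cite{APW} and the strong converse of \cite{CT,BT}.

Section \ref{S2} defines the problem and states the results. Section \ref{S3} studies the letters of a channel and gives examples. Section \ref{S4} proves the direct part. Section \ref{S5} proves an auxiliary converse for a fixed input, and Section \ref{S6} constructs the hard inputs. Section \ref{S7} contains concluding remarks.

{\bf Notations.} All Hilbert spaces are finite-dimensional, and logarithms have base $2$. We write $|A|$ for the dimension of $A$, $\cL(A)$ for its operators, $H$ for the von Neumann entropy, and $\id_k$ for the identity channel on $\bC^k$. For a vector $\Xi$, not necessarily normalized, $\Xi_X$ is the marginal of $\ket\Xi\bra\Xi$ on $X$. The symbol $\Phi$ denotes a normalized maximally entangled state, and $\{X\ge a\}$ denotes a spectral projection. Negative powers are taken on the support.

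\section{Formulation of Quantum Channel Resolvability and our results}\label{S2}

Let $\cN:\cL(A)\to\cL(B)$ be a quantum channel with Stinespring isometry $V:A\to B\otimes E$ and complementary channel $\cN^c$. Put
\[
I_c(\rho,\cN):=H(\cN(\rho))-H(\cN^c(\rho)),\qquad Q^{(1)}(\cN):=\max_\rho I_c(\rho,\cN).
\]
The quantum capacity is $Q(\cN)=\sup_n\frac1nQ^{(1)}(\cN^{\otimes n})$ by the Lloyd--Shor--Devetak theorem \cite{Devetak}.

A codebook of size $M$ is a list of $M$ pure states on $A$, used with equal probabilities. Its average has rank at most $M$. Conversely, a state $\sum_{j=1}^{r}s_j\ket j\bra j$ with $r\le M$ is the average of the codewords $\sum_j\sqrt{s_j}\,e^{2\pi ijk/M}\ket j$, $k=1,\dots,M$. The optimal resolution errors are therefore
\[
\eps(\rho,\cN,M):=\min_{\rank\sigma\le M}\frac12\|\cN(\sigma)-\cN(\rho)\|_1,\qquad
\eps(\cN,M):=\max_\rho\eps(\rho,\cN,M),
\]
where $\rho$ and $\sigma$ are states on $A$. The fixed-input and worst-input rates are
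\begin{align*}
R(\rho,\cN)&:=\inf\{R>0\mid \eps(\rho^{\otimes n},\cN^{\otimes n},\lfloor2^{nR}\rfloor)\to0\},\\
R(\cN)&:=\inf\{R>0\mid \eps(\cN^{\otimes n},\lfloor2^{nR}\rfloor)\to0\}.
\end{align*}
For a fixed error $\epsilon\in(0,1)$, we put
\[
R_\epsilon(\cN):=\liminf_{n\to\infty}\frac1n\log\min\{M\mid\eps(\cN^{\otimes n},M)\le\epsilon\}.
\]

Next, we define the letters of $\cN$. Let $\fA\subseteq\cL(A)$ be the algebra generated by the range of the adjoint map $\cN^\dagger$. Since $\fA$ is a unital $*$-algebra, there is a decomposition
\[
A=\bigoplus_{x\in\cX}A_x\otimes F_x,\qquad \fA=\bigoplus_{x\in\cX}\cL(A_x)\otimes I_{F_x}.
\]
Thus $\cN^\dagger(Y)=\bigoplus_x\cN_x^\dagger(Y)\otimes I_{F_x}$ for channels $\cN_x:\cL(A_x)\to\cL(B)$. If $P_x$ is the projection onto $A_x\otimes F_x$, then
\begin{equation}\label{eq:letters}
\cN(\rho)=\sum_{x\in\cX}\cN_x(\Tr_{F_x}P_x\rho P_x).
\end{equation}
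We call $x$ a \emph{letter}, $F_x$ its \emph{discarded subsystem}, and $f_x:=|F_x|$ its \emph{multiplicity}. The channel is \emph{irreducible} if $\fA=\cL(A)$, that is, if it has a single letter and this letter has multiplicity one.

A set $\cY\subseteq\cX$ \emph{simulates} a letter $x$ if
\begin{equation}\label{eq:sim}
\cN_x=\sum_{y\in\cY}\cN_y\circ T_y
\end{equation}
for some instrument $(T_y)$. This means that the maps $T_y:\cL(A_x)\to\cL(A_y)$ are completely positive and $\sum_y\Tr T_y(\cdot)=\Tr(\cdot)$. A letter $x$ is \emph{extremal} if $\cX\setminus\{x\}$ does not simulate it. The set of extremal letters is denoted by $\partial\cX$. It is nonempty by Lemma \ref{L:boundary} below.

For a word $x^n$, we write $\cN_{x^n}:=\cN_{x_1}\otimes\cdots\otimes\cN_{x_n}$ and $f_{x^n}:=f_{x_1}\cdots f_{x_n}$, and we define $A_{x^n}$ and $F_{x^n}$ as tensor products. Our key quantity is
\begin{equation}\label{eq:Qd}
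Q_\partial(\cN):=\sup_{n}\ \max_{x^n\in(\partial\cX)^n}\frac1n\Big(Q^{(1)}(\cN_{x^n})-\log f_{x^n}\Big).
\end{equation}

\begin{theorem}[Worst-Input Setting]\label{T:main}
For every finite-dimensional quantum channel $\cN$,
\[
R(\cN)=R_\epsilon(\cN)=\max\{Q_\partial(\cN),0\},\qquad\forall\epsilon\in(0,1).
\]
More precisely, for each $R$ in the ranges below there is $c>0$ such that, for all large $n$,
\begin{align}
\eps(\cN^{\otimes n},\lfloor2^{nR}\rfloor)&\le2^{-cn}&&\text{if }R>\max\{Q_\partial(\cN),0\},\label{eq:direct}\\
\eps(\cN^{\otimes n},\lfloor2^{nR}\rfloor)&\ge1-2^{-cn}&&\text{if }0\le R<Q_\partial(\cN).\label{eq:converse}
\end{align}
\end{theorem}

To compare this rate with the quantum capacity, let $Q_0(\cN)$ be the supremum in \eqref{eq:Qd} restricted to words of extremal letters of multiplicity one. We put $Q_0(\cN)=0$ if there are no such letters.

\begin{theorem}[Resolvability and Quantum Capacity]\label{T:Q}
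For every finite-dimensional channel, $Q_0(\cN)\le R(\cN)\le Q(\cN)$, and
\[
R(\cN)=Q(\cN)\quad\Longleftrightarrow\quad Q_0(\cN)=Q(\cN).
\]
In particular, $R(\cN)=Q(\cN)$ if all extremal letters have multiplicity one, or if $|A|\le3$. The former condition covers all irreducible, all injective and all degradable channels. For any $A$ and any $B$ with $|B|\ge2$, the irreducible channels form an open dense subset of the channels from $A$ to $B$.
\end{theorem}

The proof also shows that the worst inputs can be taken i.i.d.\ over sufficiently long blocks.

\begin{cor}\label{C:block}
For every finite-dimensional channel, $R(\cN)=\sup_\ell\sup_\rho\frac1\ell R(\rho,\cN^{\otimes\ell})$, where $\rho$ ranges over the states on $A^{\otimes\ell}$.
\end{cor}

\section{Extremal letters and examples}\label{S3}

\subsection{Rigidity of extremal letters}

Consider a CQ channel with distinct output states $W_x$, regarded as a quantum channel that first measures its input. Its letters are the usual input symbols, and $x$ is extremal exactly when $W_x$ is an extreme point of the convex hull of the outputs. For instance, the symbol $\mathsf e$, which causes the gap between the two settings in \cite[Example 3]{HCG}, is not extremal.

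In general, the extremal letters are the boundary representations of the operator system $\cN^\dagger(\cL(B))$. The next lemma restates known results on these representations \cite{Arv69,Arv10,Hamana,Hop} in terms of channels. We include a proof, based on an argument of Choi and Effros \cite{CE}.

\begin{lemma}\label{L:boundary}
\begin{enumerate}
\item[(i)] The set $\partial\cX$ simulates every letter.
\item[(ii)] If $x\in\partial\cX$ and \eqref{eq:sim} holds with $\cY=\cX$, then $T_x=\id$ and $T_y=0$ for $y\ne x$.
\item[(iii)] The letters of $\cN^{\otimes k}$ are the words $x^k$, with channels $\cN_{x^k}$ and multiplicities $f_{x^k}$. Every word in $(\partial\cX)^k$ is extremal for $\cN^{\otimes k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\cY\subseteq\cX$, put $\fB_\cY:=\bigoplus_{y\in\cY}\cL(A_y)$, with coordinate maps $\pi_y$. The elements $s_\cY(Y):=\bigoplus_{y\in\cY}\cN_y^\dagger(Y)$ form a $*$-closed set of generators of $\fB_\cY$. By taking adjoints, a simulation of $x$ by $\cY$ is the same as a unital completely positive (UCP) map
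\[
\varphi:\fB_\cY\to\cL(A_x)\quad\text{with}\quad\varphi(s_\cY(Y))=\cN_x^\dagger(Y)\ \text{ for all }Y.
\]
Fix a set $\cY$ that simulates every letter and is minimal under inclusion. Let $x\in\cY$.

\noindent{\bf Step 1:} We show that $\pi_x$ is the only simulation $\varphi$ of $x$ by $\cY$.

Let $\Theta:\fB_\cY\to\fB_\cY$ replace the $x$-coordinate of $a$ by $\varphi(a)$ and keep the other coordinates. This map is UCP and fixes the generators. The limit $\Lambda:=\lim_k\frac1k\sum_{j=1}^k\Theta^j$ exists, because $\Theta$ is a contraction on a finite-dimensional space. It is UCP, fixes the generators, keeps the coordinates $y\ne x$, and satisfies $\Lambda^2=\Theta\Lambda=\Lambda$.

For any state $\nu$ of $\fB_\cY$, consider the form
\[
[a,b]:=\nu\big(\Lambda(a^\dagger b)-\Lambda(\Lambda(a)^\dagger\Lambda(b))\big).
\]
Applying $\Lambda$ to the Schwarz inequality $\Lambda(a^\dagger a)\ge\Lambda(a)^\dagger\Lambda(a)$ shows that this form is positive semidefinite. A generator $s$ has $[s,s]=0$, hence $[s,b]=0$ for all $b$. As $\nu$ is arbitrary, $\Lambda(s^\dagger b)=\Lambda(s^\dagger\Lambda(b))$. Thus $\ker\Lambda$ is a left ideal, and it is two-sided because it is $*$-closed. It lies in the summand $\cL(A_x)$, so it is either zero or that summand.

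In the second case, $a\mapsto\pi_x\Lambda(a\oplus0)$ is a simulation of $x$ by $\cY\setminus\{x\}$. Composing simulations then contradicts the minimality of $\cY$. Hence $\Lambda$ is an injective idempotent, so $\Lambda=\id$ and $\Theta=\Theta\Lambda=\id$. This means $\varphi=\pi_x$.

\noindent{\bf Step 2:} We show that $\pi_x$ is also the only simulation $\varphi$ of $x$ by $\cX$.

Since $\cY$ simulates every letter, there is a UCP map $\iota:\fB_\cY\to\fB_\cX$ that sends each $s':=s_\cY(Y)$ to $s:=s_\cX(Y)$. Step 1 gives $\varphi\iota=\pi_x$. Two uses of the Schwarz inequality yield
\[
\varphi(s)^\dagger\varphi(s)=\varphi\iota(s'^\dagger s')\ge\varphi(s^\dagger s)\ge\varphi(s)^\dagger\varphi(s).
\]
So $\varphi(s^\dagger s)=\varphi(s)^\dagger\varphi(s)$ for all generators. By Choi's theorem on multiplicative domains \cite{Choi}, this equality implies $\varphi(as)=\varphi(a)\varphi(s)$ for all $a$. Hence $\varphi$ is a homomorphism, and it agrees with $\pi_x$ on the generators. Therefore $\varphi=\pi_x$.

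Every $x\in\cY$ is thus extremal and has the property in (ii). A letter outside $\cY$ is simulated by $\cY$, so it is not extremal. We conclude that $\cY=\partial\cX$, which proves (i) and (ii).

\noindent{\bf Step 3:} We prove (iii). Since $\cN^\dagger$ is unital, the algebra of $\cN^{\otimes k}$ is $\fA^{\otimes k}$. This gives the first assertion. Let $(T_{y^k})$ be an instrument that simulates $x^k\in(\partial\cX)^k$, and fix a position $j$. Put maximally mixed states on the other inputs, trace out the other outputs, and keep only the outcome $y_j$. The resulting instrument simulates $x_j$. By (ii), $\Tr T_{y^k}(I)=0$ whenever $y_j\ne x_j$. Hence $T_{y^k}=0$ for all $y^k\ne x^k$, and $x^k$ is extremal.
\end{proof}

\subsection{Comparison with the quantum capacity}

We use two elementary properties of the coherent information. First, let $\bigoplus_x\cM_x$ be the channel that measures $x$, applies $\cM_x$, and also outputs $x$. Its output and its environment are block diagonal with the same weights, so
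\begin{equation}\label{eq:sum}
Q^{(1)}\Big(\bigoplus_x\cM_x\Big)=\max_xQ^{(1)}(\cM_x).
\end{equation}
Second, let $\sigma'$ be the marginal of $\sigma$ on the input of $\cM$. Subadditivity gives
\begin{equation}\label{eq:pad}
I_c(\sigma,\cM\otimes\id_k)\le I_c(\sigma',\cM)+\log k,
\end{equation}
with equality for $\sigma=\sigma'\otimes I/k$. Hence $Q^{(1)}(\cM\otimes\id_k)=Q^{(1)}(\cM)+\log k$.

These properties express $Q_\partial$ through an ordinary quantum capacity. Put
\begin{equation}\label{eq:tilde}
L:=\prod_{x\in\partial\cX}f_x,\qquad\widetilde\cN:=\bigoplus_{x\in\partial\cX}\cN_x\otimes\id_{L/f_x}.
\end{equation}
The channel $\widetilde\cN^{\otimes n}$ is the direct sum of the channels $\cN_{x^n}\otimes\id_{L^n/f_{x^n}}$, and therefore
\begin{equation}\label{eq:Qtilde}
Q(\widetilde\cN)=Q_\partial(\cN)+\log L.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:Q}, assuming Theorem \ref{T:main}]
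By \eqref{eq:letters} and Lemma \ref{L:boundary}(i), $\cN$ is obtained from $\bigoplus_{x\in\partial\cX}\cN_x$ by pre- and post-processing. Conversely, $\cN_{x^n}$ is obtained from $\cN^{\otimes n}$ by pre-processing. With \eqref{eq:sum}, this gives
\begin{equation}\label{eq:Qwords}
Q(\cN)=\sup_n\max_{x^n\in(\partial\cX)^n}\frac1nQ^{(1)}(\cN_{x^n}).
\end{equation}
Hence $Q_0\le R\le Q$, where we omit the argument $\cN$.

Consider a word in $(\partial\cX)^n$ with $tn$ letters of multiplicity at least two. Then $\log f_{x^n}\ge tn$. By data processing, replacing the channels of these letters by identity channels does not decrease $Q^{(1)}$. So \eqref{eq:pad} gives
\begin{equation}\label{eq:t}
Q^{(1)}(\cN_{x^n})\le nQ_0+\sum_{i:f_{x_i}\ge2}\log|A_{x_i}|\le n(Q_0+t\log|A|).
\end{equation}
It follows that
\[
Q_\partial\le\max_{0\le t\le1}\big(\min\{Q,\,Q_0+t\log|A|\}-t\big).
\]
If $Q_0<Q$, the right-hand side is smaller than $Q$ and $Q>0$, so $R<Q$. This proves the equivalence.

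If all extremal letters have multiplicity one, then $Q_0=Q$ by \eqref{eq:Qwords}. If $|A|\le3$, then $f_x\ge2$ forces $|A_x|=1$, and $Q_0=Q$ follows from the first inequality in \eqref{eq:t}. If some $f_x\ge2$, two product inputs that differ only on $F_x$ have equal outputs and different complementary outputs. Such a channel is neither injective nor degradable.

Finally, fix a basis of $\cL(B)$. A channel is irreducible exactly when the products of at most $|A|^2$ images of basis elements under $\cN^\dagger$ span $\cL(A)$. This is the nonvanishing of a real polynomial in $\cN$, so it is an open condition. The set of channels is convex, so density follows once one irreducible channel exists. To obtain one, complete two small positive operators that generate $\cL(A)$ to a three-outcome measurement, and prepare one of three linearly independent states on $B$ according to the outcome.
\end{proof}

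\subsection{Examples}

\begin{exam}[Discarded subsystems]
For the partial trace from $B\otimes F$ to $B$, Theorem \ref{T:main} gives $R(\cN)=\max\{\log|B|-\log|F|,0\}$, whereas $Q(\cN)=\log|B|$. When $|B|=|F|=2$, the value $R(\cN)=0$ is immediate, since every output has a purification. This is a counterexample to \cite[Conjecture 33]{APW}, and by Theorem \ref{T:Q} its input dimension is the smallest possible.
\end{exam}

\begin{exam}[Non-extremal letters]
Let $A=(\bC^2\otimes\bC^2)\oplus\bC^2$ and $B=\bC^2$. The channel measures the summand. It takes the partial trace on the first summand, and it applies a phase flip with probability $p\in(0,1/2)$ on the second. For the Pauli operator $X$ we have $\cN^\dagger(X)^2=I\oplus(1-2p)^2I$, so the two summands are distinct letters. The second letter has multiplicity one and positive coherent information. However, it is simulated by the first letter, whose channel is $\id_2$ and whose multiplicity is two. Thus $R(\cN)=0$, and the restriction to $\partial\cX$ in \eqref{eq:Qd} cannot be dropped.
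\end{exam}

\begin{exam}[All i.i.d.\ inputs can be easy]\label{ex:clifford}
Let $\gamma_1,\dots,\gamma_8$ be anticommuting Hermitian unitaries on $\bC^{16}$; they generate $\cL(\bC^{16})$. Let $\cM$ choose $j$ uniformly, measure $\gamma_j$, and output $j$ and the outcome. The channel $\cN:=\cM\otimes\id_2$ is irreducible. Since $Q(\cM)=0$, Theorem \ref{T:Q} and \eqref{eq:pad} give $R(\cN)=Q(\cN)=1$. We claim that
\[
R(\rho,\cN)=0\quad\text{for every state }\rho.
\]

The output $\cN(\rho)$ is determined by the qubit marginal of $\rho$ and by the four vectors $(\Tr\rho\,(\gamma_j\otimes S))_j\in\mathbb R^8$, where $S$ is the identity or a Pauli operator. After an orthogonal change of the generators, these vectors vanish in the coordinates $j>4$. The first four new generators generate the first factor of a decomposition $\bC^{16}=\bC^4\otimes\bC^4$. Replacing the second factor by the maximally mixed state gives a state $\sigma$ with $\cN(\sigma)=\cN(\rho)$. Its marginal $\sigma'$ on $\bC^{16}$ has entropy at least $2$. The output of $\cM$ has at most one bit of mutual information with a purifying system, so $I_c(\sigma',\cM)\le1-H(\sigma')\le-1$. By \eqref{eq:pad}, $I_c(\sigma,\cN)\le0$. The claim now follows from the formula
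\[
R(\rho,\cN)=\min_{\sigma:\cN(\sigma)=\cN(\rho)}\max\{I_c(\sigma,\cN),0\}
\]
of \cite[Theorem 16]{APW}.

Counting codebooks does not help either. It bounds $R(\cN)$ from below by the identification capacity minus $\log|A|=5$. By \cite{Singh}, the identification capacity is at most the entanglement-assisted capacity, which here is at most $3$.
\end{exam}

\section{Direct part for Quantum Channel Resolvability}\label{S4}

This section proves \eqref{eq:direct}. We begin with a reduction to a single word of extremal letters. It rests on two observations: a discarded subsystem can hold part of a purification, and a superposition of words acts as a mixture.

\begin{lemma}\label{L:reduce}
For all $n$ and $M$,
\[
\eps(\cN^{\otimes n},M)\le\max_{x^n\in(\partial\cX)^n}\eps(\cN_{x^n},Mf_{x^n}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:letters} and Lemma \ref{L:boundary}(i), every output of $\cN^{\otimes n}$ has the form $\sum_{x^n}p(x^n)\cN_{x^n}(\rho_{x^n})$, where $p$ is a distribution on $(\partial\cX)^n$. For each word, take a state $\sigma_{x^n}$ that attains $\eps(\rho_{x^n},\cN_{x^n},Mf_{x^n})$. Its rank is at most $Mf_{x^n}$, so it has a purification
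\[
\phi_{x^n}\in\bC^M\otimes A_{x^n}\otimes F_{x^n}\subseteq\bC^M\otimes A^{\otimes n}.
\]
These vectors lie in orthogonal summands. The marginal $\sigma$ of $\sum_{x^n}\sqrt{p(x^n)}\,\phi_{x^n}$ on $A^{\otimes n}$ is a state of rank at most $M$. By \eqref{eq:letters}, $\cN^{\otimes n}(\sigma)=\sum_{x^n}p(x^n)\cN_{x^n}(\sigma_{x^n})$. The triangle inequality completes the proof.
\end{proof}

Define the optimal fidelity of entanglement generation by
\[
\sF(\cN,K):=\max_{\rho,\mathcal D}\Tr\Phi\,(\id_K\otimes\mathcal D\circ\cN)(\rho),
\]
where $\rho$ is a state on $\bC^K\otimes A$ and $\mathcal D$ is a channel from $B$ to $\bC^K$. We use the following strong converse.

\begin{prop}[{\cite[Theorem 5]{CT}, \cite[Theorem 1]{BT}}]\label{P:sc}
For every finite-dimensional channel $\cM$ and every $r>Q(\cM)$, there is $\alpha>0$ such that $\sF(\cM^{\otimes n},K_n)\le2^{-\alpha n}$ for all large $n$, whenever $K_n\ge2^{nr}$.
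\end{prop}

The link between this fidelity and covering is due to \cite{APW}. We need a one-shot form that preserves exponential decay. It follows from a Gaussian version \cite{HSW} of the decoupling estimate \cite{DBWR}.

\begin{lemma}\label{L:gauss}
Let $\Xi\in A'\otimes X\otimes Y$, and let $\tau$ be a state on $X$ whose support contains that of $\Xi_X$. Put $b:=\|\tau^{-1/4}\Xi_{A'X}\tau^{-1/4}\|_2$. Let $G:A'\to\bC^K$ have independent centered complex Gaussian entries of variance $1/K$. Then
\[
\bE\|(G\Xi)_X-\Xi_X\|_1\le\frac b{\sqrt K},\qquad
\bE\Big\|(G\Xi)_{\bC^KX}-\frac IK\otimes\Xi_X\Big\|_1\le b\sqrt K.
\]
\end{lemma}

\begin{proof}
Put $\beta:=\tau^{-1/4}\Xi_{A'X}\tau^{-1/4}$ and $\Delta:=G\beta G^\dagger-\frac IK\otimes\Tr_{A'}\beta$. The random variables $G_{iu}\overline{G_{jv}}-\delta_{ij}\delta_{uv}/K$ are pairwise orthogonal, with second moment $K^{-2}$. Expanding $\beta$ in blocks over $A'$ gives $\bE\|\Delta\|_2^2=b^2$ and $\bE\|\Tr_{\bC^K}\Delta\|_2^2=b^2/K$. Now use H\"older's inequality $\|S^{1/4}ZS^{1/4}\|_1\le(\Tr S)^{1/2}\|Z\|_2$ with $S=\tau$ and with $S=I\otimes\tau$.
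\end{proof}

\begin{lemma}\label{L:oneshot}
For any channel $\cN$ and integers $1\le K\le M$, with $\lambda:=8+\log(|B||E|)$,
\[
\eps(\cN,M)\le4\sqrt{\sF(\cN,K)}+6\lambda^2(K/M)^{1/16}.
\]
\end{lemma}

\begin{proof}
Let $\psi\in A'\otimes A$ purify the target input, and put $\Psi:=V\psi$.

\noindent{\bf Step 1:} We split $\Psi$ according to the spectra of $\Psi_B$ and $\Psi_E$. For $j\ge0$, let $\Pi_j$ and $\Gamma_j$ be their spectral projections for the interval $(2^{-j-1},2^{-j}]$. Put $p_j:=\Tr\Psi_B\Pi_j$ and $q_j:=\Tr\Psi_E\Gamma_j$. Since $p_j,q_j\le\min\{1,|B||E|2^{-j}\}$, both $\sum_jp_j^{1/4}$ and $\sum_jq_j^{1/4}$ are at most $\lambda$. Choose the integer $\kappa$ with $\sqrt{KM}\le2^\kappa<2\sqrt{KM}$, and define
\[
\Psi^0:=\sum_{j\le k+\kappa}\Pi_j\Gamma_k\Psi,\qquad\Psi^1:=\sum_{j>k+\kappa}\Pi_j\Gamma_k\Psi.
\]
These vectors are orthogonal, and their sum is $\Psi$. Put
\[
b_0:=\|\Psi_B^{-1/4}\Psi^0_{A'B}\Psi_B^{-1/4}\|_2,\qquad b_1:=\|\Psi_E^{-1/4}\Psi^1_{A'E}\Psi_E^{-1/4}\|_2.
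\]
The number $b_0^{1/2}$ is the Schatten $4$-norm of $\Psi_B^{-1/4}\Psi^0$, viewed as a matrix across the cut $A'B:E$. Across this cut, $\|\Gamma_k\Psi\|_4^4=\Tr(\Gamma_k\Psi_E)^2\le2^{-k}q_k$. The operator $\Psi_B^{-1/4}\sum_{j\le k+\kappa}\Pi_j$ has norm at most $2^{(k+\kappa+1)/4}$. Summing over $k$ gives $b_0^{1/2}\le2^{(\kappa+1)/4}\lambda$.

Across the cut $A'E:B$, we have $\|\Pi_j\Psi\|_4^4\le2^{-j}p_j$, and $\Psi_E^{-1/4}\sum_{k<j-\kappa}\Gamma_k$ has norm at most $2^{(j-\kappa)/4}$. Summing over $j$ gives $b_1^{1/2}\le2^{-\kappa/4}\lambda$. By the choice of $\kappa$,
\begin{equation}\label{eq:b}
b_0/\sqrt M\le2\lambda^2(K/M)^{1/4},\qquad b_1\sqrt K\le\lambda^2(K/M)^{1/4}.
\end{equation}

\noindent{\bf Step 2:} We bound $w:=\|\Psi^1\|^2$ in terms of $\sF:=\sF(\cN,K)$. Take $G:A'\to\bC^K$ as in Lemma \ref{L:gauss}, and put $\delta_G:=\|(G\Psi^1)_{\bC^KE}-\frac IK\otimes\Psi^1_E\|_1$. Then $\bE\delta_G\le b_1\sqrt K$. Let $\chi\in B'\otimes E$ purify $\Psi^1_E$, with $|B'|=|B|$, so that $\|\chi\|^2=w$. By Uhlmann's theorem and the Powers--St{\o}rmer inequality, there is an isometry $U:B\to\bC^K\otimes B'$, depending on $G$, such that
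\[
\|UG\Psi^1-\ket\Phi\otimes\chi\|^2\le\delta_G.
\]
The vector $G\Psi=VG\psi$ is the output of an unnormalized code state, and $U$ defines a decoder. Hence the overlap of $UG\Psi$ with $\ket\Phi\otimes\chi$ has modulus at most $\sqrt{w\sF}\,\|G\Psi\|$. Using $\bE G^\dagger G=I$ and the Cauchy--Schwarz inequality, we obtain
\[
w=\bE\langle G\Psi^1|G\Psi\rangle\le\bE\big[(\sqrt{w\sF}+\sqrt{\delta_G})\|G\Psi\|\big]\le\sqrt{w\sF}+(b_1\sqrt K)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:w}
\sqrt w\le\sqrt\sF+(b_1\sqrt K)^{1/4}.
\end{equation}

\noindent{\bf Step 3:} We construct the code. Now take a Gaussian matrix $G:A'\to\bC^M$. The inequality $\|\ket u\bra u-\ket v\bra v\|_1\le\|u-v\|(\|u\|+\|v\|)$ shows that both $\|\Psi_B-\Psi^0_B\|_1$ and $\bE\|(G\Psi)_B-(G\Psi^0)_B\|_1$ are at most $2\sqrt w$. Applying Lemma \ref{L:gauss} to $\Psi^0$ gives
\[
\bE\|(G\Psi)_B-\Psi_B\|_1\le4\sqrt w+b_0/\sqrt M.
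\]
Fix $G$ with $G\psi\ne0$ for which the norm does not exceed this bound. The state $\sigma:=(G\psi)_A/\|G\psi\|^2$ has rank at most $M$. Since $|\|G\psi\|^2-1|\le\|(G\Psi)_B-\Psi_B\|_1$, we have
\[
\tfrac12\|\cN(\sigma)-\Psi_B\|_1\le4\sqrt w+b_0/\sqrt M.
\]
Inserting \eqref{eq:b} and \eqref{eq:w} proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:direct}]
Choose $R'$ with $\max\{Q_\partial(\cN),0\}<R'<R$, and put $K:=\lceil2^{nR'}\rceil$ and $M:=\lfloor2^{nR}\rfloor$. Let $x^n\in(\partial\cX)^n$. A code for $\cN_{x^n}$, together with the noiseless factor of dimension $L^n/f_{x^n}$ from \eqref{eq:tilde}, is a code for $\widetilde\cN^{\otimes n}$ with the same fidelity. By \eqref{eq:Qtilde} and Proposition \ref{P:sc},
\[
\sF(\cN_{x^n},Kf_{x^n})\le\sF(\widetilde\cN^{\otimes n},KL^n)\le2^{-\alpha n}
\]
for all large $n$, uniformly in $x^n$. Apply Lemma \ref{L:oneshot} to $\cN_{x^n}$ with the integers $Kf_{x^n}\le Mf_{x^n}$. Here $\lambda=O(n)$, again uniformly. Lemma \ref{L:reduce} then gives
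\[
\eps(\cN^{\otimes n},M)\le4\cdot2^{-\alpha n/2}+O(n^2)\,2^{-n(R-R')/16}.\qedhere
\]
\end{proof}

\section{Strong converse with a fixed input}\label{S5}

For an output state $\omega$ of $\cN$, define
\[
J(\omega,\cN):=\min_{\sigma:\cN(\sigma)=\omega}I_c(\sigma,\cN).
\]
The paper \cite{APW} proves a weak converse at this rate. We need an exponential strong converse as an intermediate step. As in \cite{WH,HCG}, the proof separates inputs with the wrong output statistics from those with the right ones. Here the separation is made by one observable, obtained from convex duality.

\begin{prop}\label{P:fixed}
If $0\le R<J(\omega,\cN)$, there is $c>0$ such that, for all large $n$, every state $\sigma$ on $A^{\otimes n}$ with $\rank\sigma\le2^{nR}$ satisfies
\[
\tfrac12\|\cN^{\otimes n}(\sigma)-\omega^{\otimes n}\|_1\ge1-2^{-cn}.
\]
\end{prop}

\begin{proof}
Put $h:=\max\{H(\cN^c(\rho))\mid\cN(\rho)=\omega\}$, so that $J(\omega,\cN)=H(\omega)-h$. Put $\delta:=(J(\omega,\cN)-R)/5$. Consider the function
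\[
\Tr\cN(\rho)Y-\Tr\cN^c(\rho)\log\tau,
\]
where $\rho$ is a state on $A$, $\tau$ is a positive definite state on $E$, and $Y$ is Hermitian with $\Tr\omega Y=0$. It is affine in $\rho$ and convex in $(\tau,Y)$. Its infimum over $(\tau,Y)$ is $H(\cN^c(\rho))$ if $\cN(\rho)=\omega$, and $-\infty$ otherwise. By Sion's minimax theorem, some pair $(\tau,Y)$ satisfies
\[
V^\dagger ZV\le(h+\delta)I,\qquad Z:=Y\otimes I-I\otimes\log\tau.
\]
A Taylor expansion gives $s>0$ with $V^\dagger2^{sZ}V\le2^{s(h+2\delta)}I$. Taking tensor powers, we get
\begin{equation}\label{eq:mgf}
(V^{\otimes n})^\dagger\,2^{s\sum_iZ_i}\,V^{\otimes n}\le2^{ns(h+2\delta)}I.
\end{equation}

Let $\psi\in A'\otimes A^{\otimes n}$ purify $\sigma$, with $|A'|\ge|B|^n$, and put $\Psi:=V^{\otimes n}\psi$. Define projections on $B^{\otimes n}$ and on $E^{\otimes n}$ by
\[
\Pi:=\Big\{\sum_iY_i\ge-n\delta\Big\},\qquad\Gamma:=\{\tau^{\otimes n}\ge2^{-n(h+4\delta)}\}.
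\]
The projection $\Pi\otimes(I-\Gamma)$ commutes with $\sum_iZ_i$, and $\sum_iZ_i\ge n(h+3\delta)$ on its range. So \eqref{eq:mgf} gives $\|\Pi(I-\Gamma)\Psi\|^2\le2^{-ns\delta}$.

Across the cut $B^{\otimes n}:A'E^{\otimes n}$, the vector $\Pi\Gamma\Psi$ has Schmidt rank at most
\[
\rank\sigma\cdot\rank\Gamma\le2^{n(R+h+4\delta)}=2^{n(H(\omega)-\delta)}.
\]
Let $\Pi'$ be the support projection of its marginal on $B^{\otimes n}$. For every purification $\Omega\in A'\otimes B^{\otimes n}\otimes E^{\otimes n}$ of $\omega^{\otimes n}$, the decomposition $\Psi=(I-\Pi)\Psi+\Pi(I-\Gamma)\Psi+\Pi\Gamma\Psi$ gives
\[
|\langle\Omega|\Psi\rangle|\le\sqrt{\Tr\omega^{\otimes n}(I-\Pi)}+2^{-ns\delta/2}+\sqrt{\Tr\omega^{\otimes n}\Pi'}.
\]
The first term is exponentially small by Hoeffding's inequality. So is the last, because the bound on $\rank\Pi'$ implies
\[
\Tr\omega^{\otimes n}\Pi'\le2^{-n\delta/2}+\Tr\omega^{\otimes n}\{\omega^{\otimes n}\ge2^{-n(H(\omega)-\delta/2)}\}.
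\]
These bounds do not depend on $\sigma$. By Uhlmann's theorem, the fidelity between $\cN^{\otimes n}(\sigma)$ and $\omega^{\otimes n}$ is exponentially small. The Fuchs--van de Graaf inequality completes the proof.
\end{proof}

\section{Strong converse for the worst input}\label{S6}

In view of Proposition \ref{P:fixed}, we need an output \emph{all} of whose preimages have large coherent information. Example \ref{ex:clifford} shows that the output of an optimal input for quantum communication need not have this property. The following theorem provides a suitable output on a longer block.

\begin{theorem}[Certified Inputs]\label{T:cert}
Let $x$ be an extremal letter of $\cN$, and let $\rho$ be a state on $A_x$ with
\[
a:=I_c(\rho,\cN_x)-\log f_x>0.
\]
For every $\delta>0$, there are an integer $\ell$ and an output state $\omega$ of $\cN^{\otimes\ell}$ such that $J(\omega,\cN^{\otimes\ell})\ge\ell(a-\delta)$.
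\end{theorem}

We fix $x$ and $\rho$ as in the theorem, and we put $d:=|A_x|$. The assumption $a>0$ implies $d\ge2$ and $Q(\cN)>0$. Let $\cK$ be the compact set of states on $A$ that are supported on $A_x\otimes F_x$ and have marginal $\rho$ on $A_x$.

\subsection{A test for one input}

Let $U_0=I,U_1,\dots,U_{d^2-1}$ be the Weyl unitaries on $A_x$, so that $\Tr U_j^\dagger U_k=d\,\delta_{jk}$. Let $D$ be a register with orthonormal basis $\ket0,\dots,\ket{d^2-1}$. On $A_x\otimes D$, define the positive operator
\[
\theta:=\sum_{j,k}U_j\rho U_k^\dagger\otimes\ket j\bra k.
\]

\begin{lemma}\label{L:test}
For every $\eta>0$ there is $t>0$ with the following property. If a positive operator $\xi$ on $A\otimes D$ satisfies
\[
\|(\cN\otimes\id)(\xi)-(\cN_x\otimes\id)(\theta)\|_1\le t,
\]
then $\|\bra0\xi\ket0-\zeta\|_1\le\eta$ for some $\zeta\in\cK$.
\end{lemma}

\begin{proof}
We first show that exact equality of the two outputs implies $\bra0\xi\ket0\in\cK$. Identify $D$ with $D_1\otimes D_2=\bC^d\otimes\bC^d$ through
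\[
\ket j=d^{-1/2}\sum_{u,v}\overline{\bra uU_j\ket v}\,\ket u\ket v.
\]
Since the $U_j/\sqrt d$ form an orthonormal basis of $\cL(A_x)$, we have the teleportation identity $\sum_jU_j\ket\phi\otimes\ket j=d\,\ket\Phi_{A_xD_1}\ket\phi_{D_2}$. Hence
\[
\theta=d^2\,\Phi_{A_xD_1}\otimes\rho_{D_2}.
\]
Put $\xi^y:=\Tr_{F_y}P_y\xi P_y$. By \eqref{eq:letters}, equality of the outputs means
\begin{equation}\label{eq:choi}
\sum_{y\in\cX}(\cN_y\otimes\id)(\xi^y)=d^2(\cN_x\otimes\id)(\Phi)\otimes\rho.
\end{equation}
By the Choi correspondence, $\Tr_{D_2}\xi^y=d^2(T_y\otimes\id)(\Phi)$ for completely positive maps $T_y:\cL(A_x)\to\cL(A_y)$. Tracing out $D_2$ in \eqref{eq:choi} gives $\sum_y\cN_y\circ T_y=\cN_x$. All these channels preserve the trace, so $(T_y)$ is an instrument.

Lemma \ref{L:boundary}(ii) now gives $\xi^y=0$ for $y\ne x$, and $\Tr_{D_2}\xi^x=d^2\Phi$. In particular, $\xi$ is supported on $A_x\otimes F_x\otimes D$. Since $\Phi$ is pure, $\xi^x=d^2\Phi\otimes\rho'$ for some state $\rho'$, and \eqref{eq:choi} forces $\rho'=\rho$. Thus $\xi^x=\theta$ and $\bra0\xi^x\ket0=\rho$, as required.

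If the lemma failed for some $\eta$, there would be counterexamples $\xi$ along a sequence $t\to0$. Their traces are at most $d^2+t$, so a subsequence converges. Its limit would contradict the exact statement.
\end{proof}

\subsection{Transmitting a small register}

\begin{lemma}\label{L:pointer}
Suppose that $Q(\cN)>0$, and fix $d$. For all large $m$ and every register $C$ with $|C|\le md^2$, there are an integer $r=O((\log m)^4)$ and channels $\mathcal E:\cL(C)\to\cL(A^{\otimes r})$ and $\mathcal D:\cL(B^{\otimes r})\to\cL(C)$ such that
\[
\|\mathcal D\circ\cN^{\otimes r}\circ\mathcal E-\id\|_\diamond\le m^{-2}.
\]
\end{lemma}

\begin{proof}
The quantum capacity can equivalently be defined with the diamond norm \cite{KW}. Hence a fixed number $r_0$ of channel uses implements a qubit channel $\id+\Delta$ with $e:=\|\Delta\|_\diamond\le1/52$. Apply the five-qubit code \cite{LMPZ} and expand $(\id+\Delta)^{\otimes5}$. The terms with exactly one factor $\Delta$ vanish between encoding and decoding, because the code corrects any channel on one qubit. There are $26$ terms with at least two factors $\Delta$, so the new error is at most $26e^2$. After $j$ levels of concatenation, the error is at most $2^{-2^j}$.

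Choose $j$ with $3\log m\le2^j<6\log m$, and send $q:=\lceil\log(md^2)\rceil$ qubits separately. The total error is at most $qm^{-3}\le m^{-2}$ for large $m$. The number of channel uses is $r_0q5^j=O((\log m)^4)$.
\end{proof}

\subsection{Testing all inputs with one pointer}

A separate register $D$ for each input would require a positive rate of quantum communication. We avoid this cost by letting all $m$ tests share the basis vector $\ket0$.

\begin{proof}[Proof of Theorem \ref{T:cert}]
Fix $\eta\in(0,1/2)$, and take $t$ from Lemma \ref{L:test}. The number $t$ does not depend on the integer $m$ used below.

\noindent{\bf Step 1:} We construct the target. Let $C$ have the orthonormal basis consisting of $\ket0$ and the vectors $\ket{i,j}$ with $1\le i\le m$ and $1\le j\le d^2-1$. Put $\mu:=\eta/(m(d^2-1))$. Define the isometry $W:A_x^{\otimes m}\to A_x^{\otimes m}\otimes C$ by
\[
W:=\sqrt{1-\eta}\;I\otimes\ket0+\sqrt\mu\sum_{i=1}^m\sum_{j=1}^{d^2-1}U_j^{(i)}\otimes\ket{i,j},
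\]
where $U_j^{(i)}$ acts on the $i$th input. Put $\tilde\rho:=W\rho^{\otimes m}W^\dagger$.

Take $r$, $\mathcal E$ and $\mathcal D$ from Lemma \ref{L:pointer}, and let $\ell:=m+r$. Starting from $\tilde\rho$, append a fixed state on each $F_x$ and encode $C$ with $\mathcal E$. This gives a state on $A^{\otimes\ell}$ whose output is
\[
\omega:=\big(\cN_x^{\otimes m}\otimes(\cN^{\otimes r}\circ\mathcal E)\big)(\tilde\rho).
\]

\noindent{\bf Step 2:} Let $\sigma$ be any state on $A^{\otimes\ell}$ with $\cN^{\otimes\ell}(\sigma)=\omega$. We show that, for large $m$, each of its first $m$ marginals $\sigma_i$ is within $4\eta$ of $\cK$ in trace norm.

Send the last $r$ inputs of $\sigma$ through the channel and decode them. The result is the state
\[
\tilde\sigma:=\big(\id\otimes(\mathcal D\circ\cN^{\otimes r})\big)(\sigma)
\]
on $A^{\otimes m}\otimes C$, which has the same marginals $\sigma_i$. Since $(\cN^{\otimes m}\otimes\id)(\tilde\sigma)=(\id\otimes\mathcal D)(\omega)$, Lemma \ref{L:pointer} gives
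\begin{equation}\label{eq:close}
\|(\cN^{\otimes m}\otimes\id)(\tilde\sigma)-(\cN_x^{\otimes m}\otimes\id)(\tilde\rho)\|_1\le m^{-2}.
\end{equation}

For each $i\le m$, define the operator $S_i:C\to D$ by
\[
S_i:=(1-\eta)^{-1/2}\ket0\bra0+\mu^{-1/2}\sum_{j=1}^{d^2-1}\ket j\bra{i,j}.
\]
It satisfies $\|S_i\|^2=1/\mu$ and $S_iW=\sum_{j=0}^{d^2-1}U_j^{(i)}\otimes\ket j$. Hence the marginal of $S_i\tilde\rho S_i^\dagger$ on the $i$th input and $D$ is exactly $\theta$. Let $\xi_i$ be the corresponding marginal of $S_i\tilde\sigma S_i^\dagger$. Conjugating the difference in \eqref{eq:close} by $S_i$ and tracing out the other outputs, we obtain
\[
\|(\cN\otimes\id)(\xi_i)-(\cN_x\otimes\id)(\theta)\|_1\le\frac1{\mu m^2}=\frac{d^2-1}{\eta m}.
\]
For large $m$ this is at most $t$, uniformly in $i$ and $\sigma$. Lemma \ref{L:test} then gives $\zeta_i\in\cK$ with $\|\bra0\xi_i\ket0-\zeta_i\|_1\le\eta$.

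The state $\sigma_i$ is a sum of positive operators, one for each basis vector of $C$. The vector $\ket0$ contributes $(1-\eta)\bra0\xi_i\ket0$, whose trace is at least $(1-\eta)^2$. The other contributions therefore have total trace at most $2\eta$, and
\begin{equation}\label{eq:pinned}
\|\sigma_i-\zeta_i\|_1\le2\eta+(1-\eta)\eta+\eta\le4\eta.
\end{equation}

\noindent{\bf Step 3:} We bound the coherent information of $\sigma$. On the subspace $A_x\otimes F_x$, a complementary channel of $\cN$ is $\cN_x^c\otimes\id_{f_x}$. The entropy of the environment does not depend on the dilation, so
\[
H(\cN^c(\zeta))\le H(\cN_x^c(\rho))+\log f_x\qquad\text{for all }\zeta\in\cK.
\]
Let $g(\eta)$ be the largest change of $H\circ\cN^c$ between two states whose difference has trace norm at most $4\eta$. By uniform continuity, $g(\eta)\to0$ as $\eta\to0$. Subadditivity and \eqref{eq:pinned} give
\[
H\big((\cN^c)^{\otimes\ell}(\sigma)\big)\le m\big(H(\cN_x^c(\rho))+\log f_x+g(\eta)\big)+r\log|E|.
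\]
The marginal of $\omega$ on the first $m$ outputs is a mixture in which $\cN_x(\rho)^{\otimes m}$ has weight $1-\eta$. By concavity and the Araki--Lieb inequality,
\[
H(\omega)\ge(1-\eta)\,m\,H(\cN_x(\rho))-r\log|B|.
\]
Subtracting the two bounds and minimizing over $\sigma$, we find
\[
J(\omega,\cN^{\otimes\ell})\ge m\big(a-\eta\log|B|-g(\eta)\big)-r\log(|B||E|).
\]
Choose $\eta$ with $\eta\log|B|+g(\eta)\le\delta/2$. Since $r/m\to0$, the right-hand side is at least $\ell(a-\delta)$ for large $m$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of \eqref{eq:converse}, Theorem \ref{T:main} and Corollary \ref{C:block}]
Let $0\le R<R'<Q_\partial(\cN)$. By \eqref{eq:Qd}, there are a word $x^k\in(\partial\cX)^k$ and a state $\rho$ with
\[
I_c(\rho,\cN_{x^k})-\log f_{x^k}>kR'.
\]
By Lemma \ref{L:boundary}(iii), $x^k$ is an extremal letter of $\cN^{\otimes k}$. Apply Theorem \ref{T:cert} to this channel with a small $\delta$. We obtain a multiple $\ell$ of $k$ and a state $\rho_*$ on $A^{\otimes\ell}$ whose output $\omega$ satisfies
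\begin{equation}\label{eq:hard}
J(\omega,\cN^{\otimes\ell})>\ell R'.
\end{equation}

Given $n$, put $u:=\lfloor n/\ell\rfloor$. As the target input, take $\rho_*^{\otimes u}$ followed by any state on the remaining inputs. If $\rank\sigma\le2^{nR}$, the marginal of $\sigma$ on the first $u\ell$ inputs has rank at most $2^{nR}|A|^\ell$. For large $n$, this is at most $2^{u\ell R'}$. By \eqref{eq:hard} and Proposition \ref{P:fixed} for the channel $\cN^{\otimes\ell}$, the output of this marginal has trace distance at least $1-2^{-c'u}$ from $\omega^{\otimes u}$, for some $c'>0$. A partial trace does not increase the trace distance, so \eqref{eq:converse} follows.

Together, \eqref{eq:direct} and \eqref{eq:converse} give the values of $R(\cN)$ and $R_\epsilon(\cN)$ in Theorem \ref{T:main}. For the corollary, \eqref{eq:direct} implies $0\le R(\rho,\cN^{\otimes\ell})\le\ell R(\cN)$ for all $\ell$ and $\rho$. Conversely, if $R(\cN)>0$, then \eqref{eq:hard} and Proposition \ref{P:fixed} give $R(\rho_*,\cN^{\otimes\ell})\ge\ell R'$, where $R'$ can be taken arbitrarily close to $R(\cN)$.
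\end{proof}

\section{Discussion}\label{S7}

We have determined the worst-input resolvability of every finite-dimensional memoryless quantum channel. The equality of resolvability and capacity, known for classical channels \cite{HV} and CQ channels \cite{HCG}, holds with the quantum capacity whenever the extremal letters discard no subsystem. In general, each discarded qubit of an extremal letter saves one bit of randomness. By \eqref{eq:Qtilde}, the rate is always obtained from the quantum capacity of the explicit channel $\widetilde\cN$. Like that capacity, it is given by a regularized formula.

For vanishing error, the rate does not change if the cost of an input is its entropy instead of its log-rank. The direct part is immediate. For the converse, suppose that $H(\sigma)\le nR_1$ with $R_1<R_2<R(\cN)$. By Markov's inequality, the eigenvalues of $\sigma$ that are at least $2^{-nR_2}$ have total weight at least $1-R_1/R_2$. This part of $\sigma$ has rank at most $2^{nR_2}$, so by \eqref{eq:converse} its output is almost perfectly distinguishable from the worst target. The error is therefore at least $1-R_1/R_2-o(1)$.

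We have not determined the optimal exponents in \eqref{eq:direct} and \eqref{eq:converse}. Also, our codewords may be arbitrary superpositions, so Theorem \ref{T:main} does not contain the CQ theorem of \cite{HCG}, where the codewords are classical strings. A common generalization would concern channels with both a classical and a quantum input, in which superpositions of the classical symbols are forbidden. Lemma \ref{L:reduce} does not apply to that model, and we leave its worst-input rate open.

\end{document}
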